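# The Quadratic Dimension Dependence of the 2-Coordinate Descent Method Is Sharp, Even from a Vertex

Claude

*Autonomous unpublished manuscript*

**Abstract** Beck proved that his 2-coordinate descent method minimizes a smooth convex function over the unit simplex in $\mathbb R^n$ with error $O(n^2/k)$ after $k$ iterations, and asked whether the dimension can be removed from this bound. We show that in a bound valid for all $k$, the factor $n^2$ cannot even be replaced by $o(n^2)$. For every large $n$ and for each of the two stepsize strategies, we construct a smooth convex function on which the error stays above an absolute constant for $\Omega(n^2)$ iterations. The run starts at a vertex and meets no ties, all local Lipschitz constants equal one, and all partial derivatives are bounded by one. More generally, we treat selection strategies that range from the longest step ($\beta=0$) to, within a factor of two, the largest guaranteed decrease ($\beta=1/2$). For $\beta<1/2$, reaching a sufficiently small fixed accuracy from a vertex takes $\Theta(n^{2-2\beta})$ iterations in the worst case. For $\beta=1/2$, the number of iterations is bounded independently of $n$.

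**Keywords** Simplex constraints · Block descent method · Lower bounds · Smooth convex interpolation

## 1 Introduction

Under a linear equality constraint, a decomposition method must change at least two variables at a time. Two-variable methods became popular through Platt's algorithm for support vector machines [1]. Polynomial iteration bounds for suitable selection rules were obtained in the quadratic case by Hush and Scovel [2] and by List and Simon [3]. For general smooth objectives, Tseng and Yun [4] studied greedy selection, Necoara and Patrascu [5] random selection, and Cristofari [6] almost cyclic selection.

Beck [7] proposed to select the pair that most violates a new optimality measure. When the local Lipschitz constants are equal, this is the pair admitting the longest projected gradient step, so the rule is of the Gauss–Southwell-r type in the terminology of [8]. For convex problems over the unit simplex, he proved an error bound of order $(n-1)^2/k$ [7, Theorem 6.1]. The last open question of his paper is whether the dependence on $n$ can be removed.

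Some dependence is unavoidable when the initial point is dense, since an iteration sets at most one coordinate to zero. This argument gives only $\Omega(n)$ iterations. It gives nothing when the method starts at a vertex, as in the Chebyshev center experiment of [7], and there a dimension-free bound looks plausible. Such bounds hold for the Frank–Wolfe method [9] and for Beck's optimality measure [7, Theorem 5.2].

The closest later work is that of Ramesh et al. [10]. Under a proximal Polyak–Łojasiewicz condition, they obtained dimension-free rates for greedy two-variable updates without bound constraints. With bound constraints, their dimension-free rate requires a method that may change more than two variables. On the negative side, Nutini et al. [11] gave single-iteration counterexamples for greedy proximal rules, and Sun and Ye [12] proved dimension-dependent lower bounds for unconstrained cyclic coordinate descent. We know of no published superlinear lower bound for the method of [7].

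We prove that the method can need $\Omega(n^2)$ iterations to reach a fixed accuracy from a vertex. Section 2 places it in a one-parameter family of methods. Section 3 gives upper bounds for the family and an interpolation lemma. We prescribe a slow trajectory in Sect. 4, and show in Sect. 5 that it is consistent with a smooth convex function. The lower bound follows in Sect. 6.

Choosing the trajectory first and the function afterwards is an established technique [13, 14], and we rely on the interpolation theorem of Taylor, Hendrickx and Glineur [13]. Our superposition of tent functions over geometric scales is in the spirit of Assouad's embedding of snowflake metrics [15].

## 2 Problem Formulation and Setting

We write $e_i$ for the $i$-th unit vector, $\nabla_i f$ for the $i$-th partial derivative, $\|\cdot\|$ for the Euclidean norm, and $a_+=\max\{a,0\}$. The problem is

$$\text{(P)}\qquad f^*=\min\{f(x):x\in\Delta_n\},\qquad \Delta_n=\Big\{x\ge0:\sum_i x_i=1\Big\}.$$

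The *local Lipschitz constant* $L_{i,j}$ is the smallest constant with which the derivative of $t\mapsto f(x+t(e_i-e_j))$ is Lipschitz on every feasible segment. For a convex $C^2$ function, it is the maximum of $(e_i-e_j)^T\nabla^2f(x)(e_i-e_j)$ over the feasible set.

Let $\mathcal F_n$ be the class of convex functions with Lipschitz gradient on $\Delta_n$ such that $L_{i,j}\le1$ for all $i\ne j$ and $\|\nabla f\|_\infty\le1$ on $\Delta_n$. The size of the global Lipschitz constant is not restricted, and it does not enter Beck's bound either.

### 2.1 A Family of Index Selection Strategies

**The 2-Coordinate Descent Method with Parameter $\beta\in[0,1/2]$**

**Input**: an upper bound $\bar L$ on all $L_{i,j}$, and a feasible $x^0$.

**General Step** $(k=0,1,\dots)$:

(a) Choose a *target* $j_k\in\operatorname{argmin}_j\nabla_jf(x^k)$, and set $d_i=(\nabla_if(x^k)-\nabla_{j_k}f(x^k))/\bar L$.

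(b) Choose a *source* $i_k$ that maximizes the *score* $\min\{d_i,x_i^k\}^{1-\beta}d_i^{\beta}$, where $0^0=1$.

(c) Set $x^{k+1}=x^k+t_k(e_{j_k}-e_{i_k})$. Under *partial minimization*, $t_k=\min\{d_{i_k},x^k_{i_k}\}$. Under *full minimization*, $t_k\in[0,x^k_{i_k}]$ minimizes $f(x^{k+1})$.

For $\beta=0$, this is Beck's method in the one-sided setting with $\bar L_{i,j}=\bar L$. On $\mathcal F_n$ we always take $\bar L=1$, and [7, Theorem 6.1] then gives

$$f(x^k)-f^*\le \frac{8(n-1)^2}{k}.\tag{1}$$

For $\beta=1/2$ and $\bar L=1$, the squared score is $td_i$ with $t=\min\{d_i,x_i^k\}$. This is within a factor of two of the guaranteed decrease $td_i-t^2/2$, which is the Gauss–Southwell-q criterion [4, 8]. Throughout,

$$\kappa=1/(1-\beta)\in[1,2].$$

## 3 Mathematical Preliminaries

### 3.1 Upper Bounds

The following estimates adapt the argument of [7, Sect. 6].

**Lemma 3.1** *Let $f\in\mathcal F_n$ and $\varepsilon_k=f(x^k)-f^*$. Under either stepsize strategy:*

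(a) *If $0<\varepsilon\le1$ and $k\ge4(4n)^{2-2\beta}/\varepsilon^2$, then $\varepsilon_k\le\varepsilon$.*

(b) *If $\beta=1/2$ and $x^0$ is a vertex, then $\varepsilon_k\le3(k+1)^{-1/4}$ for all $k$.*

*Proof* Let $S$ be the largest score at $x^k$, and let $q$ be the number of nonzero entries of $x^k$. Convexity gives $\varepsilon_k\le\sum_ix_i^kd_i$. Since $d_i\le2$, we have $\varepsilon_0\le2$. If $d_i\le x_i^k$ then $d_i\le S$, and otherwise $x_i^kd_i\le S^\kappa d_i^{2-\kappa}$. Hence

$$\varepsilon_k\le S+2^{2-\kappa}qS^\kappa.\tag{2}$$

With $t=\min\{d_{i_k},x^k_{i_k}\}$, the descent lemma gives $\varepsilon_k-\varepsilon_{k+1}\ge td_{i_k}/2\ge S^2/2$.

(a) While $\varepsilon_k>\varepsilon$, (2) forces $S\ge\varepsilon(4n)^{\beta-1}$. Summing the decreases proves the claim.

(b) We use induction and $q\le k+1$. If $\varepsilon_k\le2/(k+1)$, the bound for $k+1$ follows from monotonicity. Otherwise (2) gives $S^2\ge\varepsilon_k/(2k+2)$, and therefore

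$$\varepsilon_{k+1}\le\Big(1-\frac1{4(k+1)}\Big)\varepsilon_k\le\Big(\frac{k+1}{k+2}\Big)^{1/4}\varepsilon_k.\qquad\square$$

### 3.2 Interpolation

We use the following result [13, Corollary 1]. Finitely many triples $(y^k,\xi^k,f_k)$ are the points, gradients and values of a convex function with 1-Lipschitz gradient if and only if

$$f_s-f_k-\langle\xi^k,y^s-y^k\rangle\ge\tfrac12\|\xi^s-\xi^k\|^2\quad\text{for all }k,s.\tag{3}$$

Let $\mathcal G$ be a family of disjoint sets of coordinates, called *groups*, and let $z(x)=(\sum_{i\in G}x_i)_{G\in\mathcal G}$. Given finitely many data $x^k\in K\Delta_n$, $f_k\in\mathbb R$, $p^k\in\mathbb R^n$ and $v^k\in\mathbb R^{\mathcal G}$, put $z^k=z(x^k)$ and

$$g^k=p^k+\sum_{G\in\mathcal G}v_G^k\sum_{i\in G}e_i,$$

$$\Phi(k,s)=f_s-f_k-\langle p^k,x^s-x^k\rangle-\tfrac12\|p^s-p^k\|^2,$$

$$\Psi(k,s)=\langle v^k,z^k-z^s\rangle-2\|v^s-v^k\|^2.$$

**Lemma 3.2** *Suppose that $\Phi(k,s)+\Psi(k,s)>0$ whenever $k\ne s$. Then there is a strictly convex $f\in C^\infty(\mathbb R^n)$ with $f(x^k)=f_k$ and $\nabla f(x^k)=g^k$ for all $k$. It can be chosen so that, on $K\Delta_n$, every $L_{i,j}$ equals $4$ and $\|\nabla f(x)-\nabla f(x')\|_\infty\le3K$.*

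*Proof* Let $Mx=(x,z(x)/2)$, $y^k=Mx^k$ and $\xi^k=(p^k,2v^k)$. The hypothesis says that (3) is strict for $k\ne s$. In particular, the $y^k$ are distinct. For small $\epsilon>0$, we may subtract the values and gradients of $\frac\epsilon2\|y\|^2$ from the data, interpolate, and add this quadratic back.

Next we mollify the interpolant, which preserves its curvature bounds. We restore the values and gradients at the $y^k$ by adding affine functions multiplied by fixed cutoff functions. These corrections tend to zero in $C^2$ with the mollification radius. We thus obtain a $C^\infty$ interpolant $F$ with $0\prec\nabla^2F\preceq\frac65I$.

Set $f=F\circ M$. Since $\|Me_i\|^2\le\frac54$ and $\|M(e_i-e_j)\|^2\le\frac52$, we have $L_{i,j}\le3$. Moreover, each partial derivative varies by at most $\frac65(\frac54\cdot\frac52)^{1/2}K<3K$ on $K\Delta_n$.

It remains to raise each $L_{i,j}$ to $4$. Take a point $c$ in the relative interior of $K\Delta_n$ that is not a data point, and set

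$$D=I+(e_i-e_j)(e_i-e_j)^T,\qquad \varphi(x)=\tfrac12(x-c)^T(D-\nabla^2f(c))(x-c).$$

Let $\chi$ be a smooth function with values in $[0,1]$, equal to one near $c$, supported in the $\epsilon$-ball about $c$, and satisfying

$$\|x-c\|\,\|\nabla\chi(x)\|+\|x-c\|^2\|\nabla^2\chi(x)\|\le\epsilon.$$

A slowly varying function of $\log\|x-c\|$ has these properties. For $a\in[0,1]$, the Hessian of $f+a\chi\varphi$ in this ball is $(1-a\chi)\nabla^2f(c)+a\chi D+o(1)$ as $\epsilon\to0$. For small $\epsilon$, it is therefore positive definite, and its quadratic form is below $4$ for every pair other than $\{i,j\}$.

The constant $L_{i,j}$ is continuous in $a$, at most $3$ for $a=0$, and at least $6$ for $a=1$. Choose $a$ so that it equals $4$. We do this for all pairs in disjoint balls, which changes the gradient by only $o(1)$. □

## 4 The Slow Trajectory

We work with $\bar L=4$ on a scaled simplex, and normalize in Sect. 6.

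The prescribed gradient has two parts. The part $p^k$ steers the method to the desired pair. The part $v^k$ raises the partial derivatives of groups whose mass is split into grains too small to be selected, and these groups keep the error large. A group is filled and emptied only while it is not raised. This allows coarse grains to be replaced by finer ones with little decrease of the objective. Running the cycle on all time scales at once makes the data consistent with convexity.

### 4.1 Parameters and Time Scales

Fix $\beta<1/2$, so that $\kappa<2$. Let $\rho\ge2$ be the least integer with $\rho^\kappa<b$, where $b=\rho^2-1$. For Beck's method, $\kappa=1$, $\rho=2$ and $b=3$.

We choose three integers in the following order:

- $m$, a multiple of $4$ that is sufficiently large in terms of $\beta$;
- $V$, a multiple of $m^2$ that is sufficiently large in terms of $\beta$ and $m$;
- $r>m$, which is arbitrary and will grow with $n$.

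Constants in $O(\cdot)$ depend only on $\beta$, and those in $O_m(\cdot)$ depend only on $\beta$ and $m$. Set

$$Q=m^2,\qquad W=mV,\qquad N=V/m^2,\qquad \eta=V^{1/4},\qquad \mu=N\eta^{1-\kappa}/m^2.$$

Time $\tau$ runs over $[0,Qr+1]$. *Stage* $\lambda$ is the interval $[Q\lambda,Q(\lambda+1)]$ for $0\le\lambda<r$, and stage $r$ is $[Qr,Qr+1]$. For every integer $\ell\ge0$, define

$$\theta_\ell(\tau)=b^\ell\min\{\tau,Qr\}+\rho^{2\ell}(\tau-Qr)_+.$$

Then $\theta_0(\tau)=\tau$ and

$$b\,\theta_\ell'\le\theta_{\ell+1}'\le\rho^2\theta_\ell'.\tag{4}$$

An *$\ell$-cell* is an interval on which $\theta_\ell$ passes from one integer to the next. The cells are nested, and each lies within one stage.

In stage $\lambda$, divide every $\lambda$-cell into $V$ equal parts. Call the division points $0=\tau_0<\dots<\tau_T=Qr+1$. *Step* $k$ corresponds to $[\tau_k,\tau_{k+1}]$, and its nominal length is $\sigma_k=\rho^{-\tau_k/Q}$. We have

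$$T\ge\rho^{2r},\qquad 1\le\sigma_k/\sigma_{k+1}\le\rho^{1/(QV)}.\tag{5}$$

Let $P$ be the number of steps in stages $0,\dots,m-1$. It does not depend on $r$, and $2QV\le P=O_m(V)$. The sum of $\sigma_k^2$ is at most $QV(b/\rho^2)^\lambda$ over a stage $\lambda<r$, and at most $V$ over stage $r$. Since $m^2(b/\rho^2)^m=O(1)$,

$$\sum_{0\le k<T}\sigma_k^2=O(QV),\qquad \sum_{P\le k<T}\sigma_k^2=O(V).\tag{6}$$

### 4.2 Groups and Pulses

For each *level* $\ell=0,\dots,r-1$, a *pulse* begins in every $\ell$-cell of every stage $\lambda\ge\ell$. It lasts for four $\ell$-cells, say while $\theta_\ell\in[a,a+4]$, and is cut off at time $\tau_T$ if necessary. Its mass is $\mu\rho^{-\ell}$, divided equally into $N\lceil\rho^{\kappa(\lambda-\ell)}\rceil$ *grains*.

Each pulse uses one group. During its first cell, the grains are deposited in distinct coordinates of the group. During its fourth cell, they are removed. Its *height* is

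$$\eta\rho^{-\ell}\big(1-|\theta_\ell(\tau)-a-2|\big)_+,$$

which vanishes during the first and fourth cells.

Every pulse of level $0$ has its own group, with one coordinate per grain. The pulses of a level $\ell\ge1$ use $3\rho^2+3$ groups in cyclic order, each with $N\lceil\rho^{\kappa(r-\ell)}\rceil$ coordinates. The coordinates that belong to groups are called *storage coordinates*. There are $O_m(V\rho^{\kappa r})$ of them.

Let $v_G^k$ be the height at time $\tau_k$ of the pulse that is using $G$, or zero if there is none. We call $G$ *raised* at $k$ if $v^k_G>0$.

Consider a pulse of level $\ell$ that begins in stage $\lambda$. Its grains have mass $\gamma\le m^{-2}(\eta\rho^{-\ell})^{1-\kappa}\rho^{-\kappa\lambda}$. It lasts at most four time units, so $\rho^{-\lambda-2}\le\sigma_k\le\rho^{-\lambda}\le\rho^{-\ell}$ throughout the pulse. Consequently, throughout the pulse,

$$\gamma\le\rho^2\sigma_k/m^2,\qquad \gamma^{1-\beta}(\eta\rho^{-\ell})^\beta\le\rho^2\sigma_k/m<\sigma_k/8.\tag{7}$$

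An *operation* is the deposit or removal of one grain. We divide the steps into consecutive *slots* of $m$ steps.

**Lemma 4.1** *The operations can be assigned to distinct slots, each within the cell prescribed for it.*

*Proof* An $\ell$-cell in stage $\lambda\ge\ell$ requires at most $4N\rho^{\kappa(\lambda-\ell)}$ operations of level $\ell$, and it contains at least $(V/m)b^{\lambda-\ell}$ slots. The ratio is at most $(4/m)(\rho^\kappa/b)^{\lambda-\ell}$. For large $m$, these bounds sum to less than one over $\ell\le\lambda$. Since the cells are nested, we can assign the slots greedily in decreasing order of $\ell$. □

### 4.3 The Iterates

We now prescribe $x^{k+1}=x^k+t_k(e_{j_k}-e_{i_k})$. Number the positions in a slot $0,\dots,m-1$. If the slot carries an operation, the storage coordinate concerned is the target at position $m/4$ and the source at position $3m/4$.

The second of these steps has the length that completes the operation. That is, it leaves exactly one grain after a deposit, and nothing after a removal. Every other step has length $t_k=(1+1/m)\sigma_k$. By (5) and (7), all steps satisfy $t_k=(1+1/m+O(m^{-2}))\sigma_k$, and so

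$$\sigma_k<t_k\le(1+2/m)\sigma_k.\tag{8}$$

All remaining sources and targets are *service coordinates*, which belong to no group. They are chosen as follows.

**Steps $k<P$.** The service source is a *supply coordinate*. Under partial minimization, it is coordinate $1$. Under full minimization, it is coordinate $1$ for even $k$ and coordinate $2$ for odd $k$. In $x^0$, each supply coordinate has mass $2P$, which suffices by (8), and all other coordinates are zero. The service target is a *receiver*, meaning a coordinate that has not been used before. The first $20W$ receivers form the *pool*.

**Steps $k\ge P$.** The service source and target are distinct pool coordinates that were not used in the preceding $2W$ steps. The source must have mass at least $1/4$, and the target mass at most $2$.

These choices are always possible. The pool is filled during the first $21W$ steps, and each of its coordinates receives mass $1+O(1/m)$. From step $P$ on, it exchanges mass only with storage, which holds at most $8\mu+2\le W/m$. Its total mass therefore stays in $[19W,21W]$.

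For $k\ge P$ we have $t_k\le2\rho^{-m}\le1/4$, so each pool coordinate stays in $[0,3]$. At most $4W$ of them were used in the preceding $2W$ steps. If there were no admissible source, the pool would hold at most $12W+5W<19W$. If there were no admissible target, it would hold more than $2(16W-1)>21W$.

### 4.4 The Gradients and Function Values

Set $H=7/2$ under partial minimization and $H=0$ under full minimization. Define

$$f_0=0,\qquad f_{k+1}=f_k-(H+\tfrac14)\sigma_kt_k.$$

To each use of a coordinate in a step $h$ we attach a width $w$. It is $m/4$ for a storage coordinate. For a service coordinate, it is $\infty$ if $h<P$ and $W$ if $h\ge P$. Let $\bar p^k$ be the sum of the following terms:

(i) $H\sigma_k$ in each supply coordinate;

(ii) $-\frac12\sigma_h(1-(h-k)/w)_+$ in coordinate $j_h$, for every step $h\ge k$;

(iii) $H\sigma_k(1-|h-k|/w)_+$ in coordinate $i_h$, for every step $h$ whose source is not a supply coordinate.

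Finally, set

$$p^k=\bar p^k+2(t_k-\sigma_k)(e_{i_k}-e_{j_k})\quad(k<T),\qquad p^T=\bar p^T.$$

By the spacing of the uses, each coordinate of $\bar p^k$ receives at most one nonzero term. The terms in a storage coordinate vanish outside the slots of its operations. Thus $p^k$ has at most one nonzero storage entry, and it vanishes on raised groups. By (8), $\|p^k-\bar p^k\|=O(\sigma_k/m)$.

**Lemma 4.2** *Suppose that $f$ is strictly convex and $\nabla f(x^k)=g^k$ for $0\le k\le T$. At each $x^k$ with $0\le k<T$, the method with $\bar L=4$ has a unique choice of target, source and stepsize, namely $j_k$, $i_k$ and $t_k$. Moreover, $\sigma_k/8\le d_{i_k}\le x^k_{i_k}$.*

*Proof* The entries of $\bar p^k$ lie in $[-\sigma_k/2,H\sigma_k]$, and the two endpoints are attained at $j_k$ and $i_k$. Since $t_k>\sigma_k$, the vector $p^k$ has its unique minimum at $j_k$ and its unique maximum at $i_k$. Neither coordinate lies in a raised group, and $v^k\ge0$. Hence $j_k$ is the unique target, and

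$$4d_{i_k}=(H+\tfrac12)\sigma_k+4(t_k-\sigma_k).$$

It follows that $\sigma_k/8\le d_{i_k}\le t_k\le x^k_{i_k}$, so the score of $i_k$ is $d_{i_k}$.

Any other coordinate outside the raised groups has score at most $d_i<d_{i_k}$. A coordinate in a raised group of level $\ell$ holds at most one grain and has $d_i\le(\eta\rho^{-\ell}+\sigma_k)/4\le\eta\rho^{-\ell}$. Its score is below $\sigma_k/8$ by (7). Thus $i_k$ is the unique source.

If $H=7/2$, then $d_{i_k}=t_k$, as partial minimization requires. If $H=0$, then consecutive steps use disjoint pairs, and (i)–(iii) give $g^{k+1}_{i_k}=g^{k+1}_{j_k}=0$. By strict convexity, $t_k$ is then the unique minimizing stepsize. □

## 5 The Interpolation Inequalities

Fix distinct $k,s\in\{0,\dots,T\}$. Let $\mathcal I$ be the set of steps $h$ with $\min\{k,s\}\le h<\max\{k,s\}$, and put

$$\nu=|s-k|,\qquad E=\sum_{h\in\mathcal I}\sigma_h^2,\qquad \delta_\ell=|\theta_\ell(\tau_s)-\theta_\ell(\tau_k)|.$$

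Let $\ell_*$ be the least $\ell\ge0$ with $\delta_\ell\ge3$. If $\ell_*\ge1$, then $|\tau_s-\tau_k|<3$, and $\delta_{\ell_*}<3\rho^2$ by (4). We call the ordered pair $(k,s)$

- *short* if $\nu\le3\rho^2V$;
- *early* if $\tau_k<2$ and $\tau_s\ge\tau_k+3$;
- *covered* if $\tau_k\ge Q\ell_*+2$.

We will show that $\Phi$ dominates for short and early pairs, and that $\Psi$ dominates for covered pairs.

**Lemma 5.1** *Every pair is short, early or covered. For a covered pair, $\sigma_k,\sigma_s=O(\rho^{-\ell_*})$ and $E=O_m(V\rho^{-2\ell_*})$.*

*Proof* Suppose the pair is not covered. If $\ell_*=0$, it is early. If $\ell_*\ge1$, both times are below $Q\ell_*+5$, so every step in $\mathcal I$ lies in a stage $\lambda\le\ell_*$. Such a step increases $\theta_{\ell_*}$ by at least $1/V$. Hence $\nu\le V\delta_{\ell_*}<3\rho^2V$, and the pair is short.

Suppose the pair is covered. For $\ell_*=0$, use (6). For $\ell_*\ge1$, put $\ell=\ell_*-1$. Both times exceed $Q\ell$, which gives the bounds on $\sigma_k$ and $\sigma_s$. A step $h\in\mathcal I$ lies in a stage $\lambda\ge\ell$, so by (4) it increases $\theta_\ell$ by at least $\rho^{2\ell-2\lambda}/V\ge\rho^{2\ell}\sigma_h^2/V$. Therefore $E\le V\rho^{-2\ell}\delta_\ell<3V\rho^{-2\ell}$. □

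For a short pair, (5) and (8) show that

$$\sigma_s,\ \sigma_h,\ t_h=(1+O(1/m))\sigma_k\qquad(h\in\mathcal I).\tag{9}$$

**Lemma 5.2** *The following bounds hold.*

(a) *For a short pair, $\Psi(k,s)\ge-O(V^{-1/2})\nu\sigma_k^2$.*

(b) *For an early pair, $\Psi(k,s)\ge-O(V^{1/2})$.*

(c) *For a covered pair, $\Psi(k,s)\ge(\eta\mu-O(V^{1/2}))\rho^{-2\ell_*}$.*

*Proof* The level-$\ell$ part of $v^s-v^k$ has norm at most $2\eta\rho^{-\ell}\min\{1,\delta_\ell\}$. For $\ell<\ell_*$, (4) gives $\delta_\ell\le3b^{\ell-\ell_*+1}$. Since $b>\rho$, summation over $\ell$ yields

$$\|v^s-v^k\|=O(\eta\rho^{-\ell_*}).\tag{10}$$

In the same way, a step $h$ in stage $\lambda$ satisfies

$$\|v^{h+1}-v^h\|\le\sum_{\ell\le\lambda}2\eta\rho^{-\ell}b^{\ell-\lambda}/V=O(\eta\sigma_h/V).\tag{11}$$

If a group $G$ of level $\ell$ is raised at $k$, then $z_G^k=\mu\rho^{-\ell}$. Also $z^s_G\le\mu\rho^{-\ell}$, unless an operation on $G$ is half completed at $s$. This exception concerns at most one group. Its excess mass is at most $2\sigma_s$, and it has $v_G^s=0$, so that $v_G^k\le\|v^s-v^k\|$. Consequently,

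$$\Psi(k,s)\ge\sum_{G:\,z_G^s=0}v_G^kz_G^k-2\sigma_s\|v^s-v^k\|-2\|v^s-v^k\|^2.\tag{12}$$

For a short pair, (9) and (11) give $\|v^s-v^k\|=O(\eta\nu\sigma_k/V)$. Since $\nu=O(V)$ and $\eta^2=V^{1/2}$, (12) implies (a). Part (b) follows from (10) and (12).

For a covered pair we have $\ell_*<r$, and at least two $\ell_*$-cells have elapsed between the start of level $\ell_*$ and time $\tau_k$. The heights at that level therefore sum to $\eta\rho^{-\ell_*}$. Consider a pulse $[a,a+4]$ of that level with positive height, so that $\theta_{\ell_*}(\tau_k)\in(a+1,a+3)$. Since $\delta_{\ell_*}\ge3$, time $\tau_s$ lies outside this pulse.

If $\ell_*=0$, no other pulse uses the same group. If $\ell_*\ge1$, the other pulses that use it end by phase $a+1-3\rho^2$ or begin at phase $a+3+3\rho^2$ or later. As $\delta_{\ell_*}<3\rho^2$, time $\tau_s$ lies outside these as well. In both cases the group is empty at $s$.

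The sum in (12) is thus at least $\eta\mu\rho^{-2\ell_*}$. The other two terms are $O(V^{1/2}\rho^{-2\ell_*})$ by (10) and Lemma 5.1. □

**Lemma 5.3** *If $m$ is sufficiently large, the following bounds hold.*

(a) *For a short pair, $\Phi(k,s)\ge\nu\sigma_k^2/10$.*

(b) *For an early pair, $\Phi(k,s)\ge V/10$.*

(c) *For a covered pair, $\Phi(k,s)\ge-O_m(V\rho^{-2\ell_*})$.*

*Proof* Write $\Phi=\Lambda-\frac12\|p^s-p^k\|^2$, where

$$\Lambda=f_s-f_k-\langle p^k,x^s-x^k\rangle=\operatorname{sgn}(s-k)\sum_{h\in\mathcal I}t_h\big[p^k_{i_h}-p^k_{j_h}-(H+\tfrac14)\sigma_h\big].\tag{13}$$

(a) Here $\nu/W=O(1/m)$. Let $h\in\mathcal I$. By (9) and (i)–(iii), up to errors $O(\sigma_k/m)$,

$$p^k_{i_h}=H\sigma_k,\qquad p^k_{j_h}=\begin{cases}-\sigma_k/2,&h\ge k,\\0,&h<k.\end{cases}$$

For a storage coordinate there is an additional error $O(\sigma_k\min\{1,\nu/m\})$. At most $1+2\nu/m$ steps of $\mathcal I$ use storage, so the additional errors total $O(\sigma_k\nu/m)$. For both signs of $s-k$, (13) now gives

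$$\Lambda=(\tfrac14+O(1/m))\nu\sigma_k^2.$$

From $\bar p^h$ to $\bar p^{h+1}$, the entry $j_h$ jumps by $\sigma_h/2$. The service targets in $\mathcal I$ are distinct, so their jumps are orthogonal. The only other service entries that change are the $O(W)$ pool and supply entries, each by $O(\sigma_k/W)$ per step. These changes have total norm $O(\sigma_k\nu/\sqrt W)=O(\sigma_k\sqrt{\nu/m})$.

It remains to account for storage. If $\nu\le m/2$, all $\nu$ targets are distinct, and the storage changes other than jumps have total norm $O(\sigma_k\nu/m)$. If $\nu>m/2$, the whole storage part of $\bar p^s-\bar p^k$ has norm $O(\sigma_k)=O(\sigma_k\sqrt{\nu/m})$. In either case,

$$\|p^s-p^k\|\le(\tfrac12+O(m^{-1/2}))\sigma_k\sqrt\nu.$$

Hence $\Phi\ge(\frac18-O(m^{-1/2}))\nu\sigma_k^2$, which proves (a).

(b) The set $\mathcal I$ contains at least $3V$ steps before time $5$. Thus $E\ge2V$, and in particular $1=O(E/m)$. If $s>P-W$, then $\mathcal I$ contains all of stage $0$ after time $2$, so $E\ge(Q-2)V/\rho^2$. Therefore

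$$W=O(E/m)\qquad\text{if }s>P-W.\tag{14}$$

Call $h\in\mathcal I$ *regular* if $h<P$, the step uses no storage coordinate, and its target is not used again before $s$. The steps that use storage contribute at most $1+2E/m$ to $E$, because they are at least $m/2$ apart and $\sigma_h$ decreases. Other irregular steps occur only if $s>P$. They are among the $20W$ steps that fill the pool and the steps $h\ge P$. By (6) and (14), the irregular steps contribute $O(E/m)$ to $E$ in total.

We evaluate $\langle p^k,x^k-x^s\rangle$ coordinatewise, noting that $k<2V<P-W$.

- A supply coordinate only loses mass, and its entry in $p^k$ is at least $H\sigma_h$ for every $h\in\mathcal I$.
- A receiver that is filled at a step $h\ge k$ is empty at $k$, and its entry is at most $-\sigma_h/2$.
- All other entries vanish, except for at most one storage entry, which contributes $O(1)$.

It follows that

$$\langle p^k,x^k-x^s\rangle\ge(H+\tfrac12)\sum_{h\text{ regular}}\sigma_ht_h-O(1).$$

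Together with (8), this gives $\Lambda\ge(\frac14-O(1/m))E$.

The terms (ii) of infinite width contribute a vector of norm at most $\frac12\sqrt E$ to $p^s-p^k$. The remainder has norm $O(1)$ if $s\le P-W$, and $O(\sqrt W)$ otherwise. By (14), it has norm $O(\sqrt{E/m})$ in both cases. Hence $\Phi\ge(\frac18-O(m^{-1/2}))E\ge V/10$.

(c) We have $|f_s-f_k|=O(E)$. The decomposition just used, together with Lemma 5.1, gives $\|p^s-p^k\|^2=O(E+W\rho^{-2\ell_*})$.

If $\ell_*\ge1$, then $\sigma_k$ and all $\sigma_h$ with $h\in\mathcal I$ agree within a factor $\rho$, so $|\langle p^k,x^s-x^k\rangle|=O(E)$. If $\ell_*=0$, this inner product is $O(P)=O_m(V)$, because $\|p^k\|_\infty=O(1)$ and the total mass is at most $4P$. The bound on $E$ in Lemma 5.1 completes the proof. □

**Lemma 5.4** *There are $m$ and $V$, depending only on $\beta$, such that $\Phi(k,s)+\Psi(k,s)>0$ for every $r>m$ and all distinct $k,s\in\{0,\dots,T\}$.*

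*Proof* Fix $m$ as required above, and add the bounds of Lemmas 5.2 and 5.3. For short and early pairs, the sum is positive once $V$ is large. For covered pairs, the sum is at least

$$\big(m^{-4}\eta^{2-\kappa}-O_m(1)\big)V\rho^{-2\ell_*}.$$

This is also positive for large $V$, because $\eta=V^{1/4}$ and $\kappa<2$. □

## 6 The Lower Bound

**Theorem 6.1** *Let $0\le\beta<1/2$. There are $c>0$ and $n_0$, depending only on $\beta$, with the following property. For each of the two stepsize strategies and every $n\ge n_0$, there is a strictly convex $C^\infty$ function $f\in\mathcal F_n$, with $L_{i,j}=1$ for all $i\ne j$, on which the method with $\bar L=1$ and $x^0=e_1$ satisfies*

$$f(x^k)-f^*\ge c\qquad\text{for all }k\le c\,n^{2-2\beta}.$$

*Every choice of target, source and stepsize leading to these iterates is unique.*

*Proof* Fix $m$ and $V$ as in Lemma 5.4, with $V$ so large that $\eta\ge8$ and $\mu\ge1$. The construction uses at most $C\rho^{\kappa r}$ coordinates, where $C$ depends only on $\beta$. This count includes coordinate $3$, which we leave unused for now. For large $n$, take the largest $r$ with $C\rho^{\kappa r}\le n$, and pad the data with zero coordinates. By (5),

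$$T\ge\rho^{2r}\ge\rho^{-2}(n/C)^{2-2\beta}.\tag{15}$$

*The initial vertex.* Under partial minimization, $x^0=Ke_1$ with $K=2P$.

Under full minimization we prepend two steps. Let $\omega>8P$ be large. Add $10\omega e_3$ to every $x^k$ with $k\ge0$. This affects neither Lemma 5.4 nor the proof of Lemma 4.2. Set $K=10\omega+4P$, $v^{-2}=v^{-1}=0$, and

$$\begin{aligned}
x^{-2}&=Ke_1,&p^{-2}&=-\omega(2e_2+e_3),&f_{-2}&=4\omega^2,\\
x^{-1}&=2Pe_1+(K-2P)e_2,&p^{-1}&=-\omega e_3,&f_{-1}&=\omega^2.
\end{aligned}$$

For $k\ge0$, the quantities $f_k$, $\|p^k\|$, $\|v^k\|$ and $\|x^k-10\omega e_3\|_1$ are bounded independently of $r$ and $\omega$. As $\omega\to\infty$, the ratio $(\Phi+\Psi)/\omega^2$ therefore has the following limits, uniformly in $r$ and $k\ge0$:

| Pair | $(-2,-1)$ | $(-1,-2)$ | $(-2,k)$ | $(k,-2)$ | $(-1,k)$ | $(k,-1)$ |
|---|---|---|---|---|---|---|
| Limit | $15$ | $1$ | $7/2$ | $3/2$ | $17/2$ | $1/2$ |

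Fix $\omega$, independently of $r$, so that all these sums are positive.

At $x^{-2}$, the unique source and target are $1$ and $2$. At $x^{-1}$, they are $2$ and $3$, since $d_1=d_2=\omega/4$ and $x_1^{-1}<\omega/4<x_2^{-1}$. Both steps are exact line searches, because $g_1^{-1}=g_2^{-1}=0$ and $g_2^0=g_3^0=0$.

Under either strategy, Lemma 3.2 now provides a function $f$. By Lemma 4.2, the method started at $Ke_1$ follows the prescribed trajectory up to $x^T$, without ties. The total mass $K$ does not depend on $n$.

*The remaining error.* At time $\tau_T=Qr+1$, one group $G$ of level $0$ has height $\eta$ and mass $\mu\ge1$. Let

$$y=\sum_{i\in G}(x_i^T/\mu)(e_1-e_i).$$

Then $x^T+y$ is feasible, and $\langle g^T,y\rangle\le4-\eta\le-4$. The vector $y$ is a convex combination of the directions $e_1-e_i$, so the second derivative of $f$ along $y$ is at most $4$ on the feasible set. Hence $f(x^T+y)\le f(x^T)-2$. By monotonicity, every iterate up to $x^T$ has error at least $2$.

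*Normalization.* Put $\tilde f(x)=f(Kx)/(4K^2)$. Its local Lipschitz constants on $\Delta_n$ all equal one. Since $\|g^0\|_\infty\le4\le K$, Lemma 3.2 gives $\|\nabla\tilde f\|_\infty\le1$, so $\tilde f\in\mathcal F_n$. The method with $\bar L=1$ generates the points $x^k/K$, whose errors are at least $1/(2K^2)$. Together with (15), this proves the theorem. □

Combining the theorem with (1) and Lemma 3.1 gives the worst-case orders.

**Corollary 6.1** *Consider the class $\mathcal F_n$, a vertex as the initial point, and either stepsize strategy.*

(a) *For Beck's method, $\sup_{f\in\mathcal F_n}\sup_{k\ge1}k\,(f(x^k)-f^*)=\Theta(n^2)$. No error bound that is independent of $n$ tends to zero as $k\to\infty$.*

(b) *For fixed $\beta<1/2$ and fixed $\varepsilon>0$ that is sufficiently small in terms of $\beta$, the worst-case number of iterations needed to reach accuracy $\varepsilon$ is $\Theta(n^{2-2\beta})$. For $\beta=1/2$, it is bounded independently of $n$.*

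*Remark 6.1* For $\beta=0$, the lower bound also holds for the double-sided strategy of [7], which searches over all pairs, when the upper bounds on the variables are infinite or at least $2$. Replacing $j_k$ by another target cannot increase any score. It strictly decreases the score of $i_k$, because $d_{i_k}\le x^k_{i_k}$. The trajectory is therefore the same.

*Remark 6.2* The construction with $\beta=0$ shows that two further estimates of [7] have the right order. Since arbitrarily many unused coordinates can be added, the quadratic dependence on the sparsity of the iterates in [7, Remark 6.1] cannot be improved. Also, all scores before $x^T$ are $\Omega(\rho^{-r})=\Omega(T^{-1/2})$. The dimension-free $O(k^{-1/2})$ bound on the optimality measure in [7, Theorem 5.2] is thus sharp even for convex functions.

## 7 Conclusions

The dimension cannot be removed from Beck's efficiency estimate, and the order $n^2$ of its constant is exact. This holds with a vertex as the initial point, exact local Lipschitz constants, and either stepsize strategy. Within the family studied here, the dependence on $n$ is superlinear for every $\beta<1/2$, and from a vertex it disappears at $\beta=1/2$.

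Our lower bound meets (1) when $k$ is of order $n^2$. It does not exclude better estimates for much larger $k$. The constant $c$ is very small, and we have not tried to optimize it. Finally, our functions are obtained by interpolation. We do not know whether the same behavior from a vertex occurs for quadratic objectives, and in particular for the dual of the Chebyshev center problem.
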